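# The SNR Needed for Optimal Private Counting over PSK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rassouli and Varasteh showed that a differentially private count can be sent by uncoded $M$-ary phase-shift keying (PSK) over a Gaussian channel with no increase in the worst-case error probability, provided that privacy is strong enough. We determine how far this conclusion extends. We keep their nearest-neighbor receiver, allow an arbitrary randomized sender, set $\mathrm{SNR}=\rho M^2$, and let first $M\to\infty$ and then $\epsilon\to0$. Under pure $\epsilon$-differential privacy, the loss caused by the channel vanishes at the sharp threshold $\rho\sim1/(16\ln(1/\epsilon))$. Strong privacy therefore saves only a logarithmic factor in SNR. Under $(\epsilon,\delta)$-differential privacy, we obtain sharp thresholds for $\epsilon^2\ll\delta\ll\epsilon$ and for $\epsilon\ll\delta\ll1$, and they can be as low as $\epsilon/(4\pi^2)$.

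We next determine the loss itself, including its leading constant, for pure privacy and $\epsilon^2\ll\rho\ll1/\ln(1/\epsilon)$. In this range the best sender improves on the channel-unaware optimal mechanism by an unbounded factor. The constant is the value of a Beurling–Selberg extremal problem.

## I. Introduction

Differential privacy (DP) [2] protects individuals by randomizing a released statistic. When the statistic crosses a noisy link, the link adds randomness of its own. The sender may then try to inject less noise, so that the two sources together form an optimal mechanism. Whether this is possible depends on the shape of the channel noise as well as on its size.

For counting queries without a channel, the authors in [3] prove the universal optimality of the geometric mechanism, and those in [4] construct an optimal mechanism whose error probability is the same for all inputs. Channel noise is used as a privacy resource in [5] for federated learning, in [6] for binary modulation, and in [7] for counts protected by Hamming codes. In [8], Gaussian mixtures are designed as mechanisms for approximate DP, with the variance chosen by the designer.

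The closest work is that of Rassouli and Varasteh [1]. They find the minimum worst-case error probability $p_e^*$ for a count with $M$ values, and study the optimum $p_e^*(\mathbf T)$ when the sender is followed by a fixed channel $\mathbf T$. For $M$-PSK over an additive white Gaussian noise (AWGN) channel, they conclude that $p_e^*(\mathbf T)=p_e^*$ at high privacy. For $\delta=0$ they give a matrix test for this equality, and they examine $M=8$ numerically. Their explicit bounds leave the required SNR open. At $\mathrm{SNR}=\rho M^2$, their norm-based sufficient conditions fail for every fixed $\rho$ once $M$ is large, while their lower bound $l(\mathbf T)$ only forces $\rho$ to be at least of order $(\epsilon+\delta)^2$.

This paper finds the value of $\rho$ at which $\lim_{M\to\infty}[p_e^*(\mathbf T)-p_e^*]$ becomes zero. As $\epsilon\to0$, the threshold is asymptotically as follows (Theorem 1).

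| Range of $\delta$ | Threshold for $\mathrm{SNR}/M^2$ |
|---|---|
| $0\le\delta\le c\epsilon^2$, with $c<1/4$ fixed | $\dfrac1{16\ln(1/\epsilon)}$ |
| $\epsilon^2\ll\delta\ll\epsilon$ | $\dfrac{\epsilon^2}{2\pi^2\delta\ln(\epsilon/\delta)}$ |
| $\epsilon\ll\delta\ll1$ | $\dfrac{\max\{\epsilon,\pi\delta^2\}}{4\pi^2}$ |

The lower bounds hold for every sender. In the two windows between these ranges we obtain the order of the threshold, but not its constant. The first row shows that optimal pure-DP noise, whose variance is of order $\epsilon^{-2}$, can absorb channel noise of variance only $(2/\pi^2)\ln(1/\epsilon)$. Theorem 2 gives the pure-DP loss when the channel variance lies well between these two scales.

The proofs use the fact that a Gaussian mixture is nearly band-limited. The resulting logarithmic frequency cutoff is familiar from statistical deconvolution [9], and the reduction to additive noise by averaging over shifts is standard (cf. [10]). The two extremal problems that arise also have known solutions [11], [12]. Our contribution is to show that they govern the privacy problem, and to turn their solutions into senders that satisfy the positivity and privacy constraints exactly.

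**Notation.** We write $k\triangleq e^\epsilon$, $q\triangleq e^{-\epsilon}$ and $(x)^+\triangleq\max\{x,0\}$. For a sequence $f$ on $\mathbb Z$, let
$$\hat f(z)\triangleq\sum_sf(s)e^{-isz},\qquad\nabla f(l)\triangleq f(l-1)-f(l).$$
Convolution is denoted by $*$, and its unit by $\mathbb 1_0$. A function has *type* $\tau$ if it is entire, real on $\mathbb R$, and of exponential type at most $\tau$. Asymptotic statements refer to a sequence of parameters, and "eventually" means for all but finitely many of its terms. Positive constants $c,C$ may depend on fixed auxiliary choices, but not on the term of the sequence.

## II. Preliminaries

### A. Optimal release of a count

Let $\epsilon>0$ and $\delta\in[0,1)$. An $M\times M$ stochastic matrix $\mathbf Q$ is $(\epsilon,\delta)$-DP if
$$\sum_j(Q_{i',j}-kQ_{i,j})^+\le\delta\quad\text{whenever }|i-i'|=1.$$
Its worst-case error probability is $1-\gamma(\mathbf Q)$, where $\gamma(\mathbf Q)$ is its smallest diagonal entry.

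Let $d_M$ be the cyclic distance and $\alpha_M\triangleq1/\sum_jq^{d_M(1,j)}$. By [1, Theorem 1], the smallest such error is $p_e^*=(1-\delta)(1-\alpha_M)$, and it is attained by
$$\mathbf P^*=(1-\delta)\alpha_M\big[q^{d_M(i,j)}\big]+\delta\mathbf I.$$
As $M\to\infty$, we have $\alpha_M\to\alpha$ and $1-p_e^*\to p$, where
$$\alpha\triangleq\frac{k-1}{k+1},\qquad p\triangleq\alpha+\frac{2\delta}{k+1}.$$
The geometric distribution is $G(l)\triangleq\alpha q^{|l|}$. As $\epsilon\to0$, we have $\alpha\sim\epsilon/2$ and $\alpha(k-q)\sim\epsilon^2$.

### B. Band-limited functions

Let $J_\nu$, $I_0$ and $K_0$ be the usual Bessel functions, and define
$$\kappa\triangleq\frac2\pi\int_0^\infty\frac{K_0(y)}{I_0(y)}\,dy\approx0.87.$$
Let $\varphi_0$ be the probability density proportional to $S(x-\pi)+S(x+\pi)$, where $S(x)=x^{-4}\sin^4(x/4)$. It is even, has type 1, and lies between two positive multiples of $(1+|x|)^{-4}$.

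**Lemma 1.** The following statements hold.

1. If $g$ is odd, has type $\tau$, and $g\ge0$ on $(0,\infty)$, then $g'(0)\le\frac{\tau^2}8\int_0^\infty g$.
2. If $g$ is odd, has type $\tau$, and $g\le1$ on $(0,\infty)$, then $\int_0^\infty(1-g)\ge2\kappa/\tau$.
3. For every $\eta>0$, there is an even $\varphi$ of type 1 such that $|\varphi(x)|\le C(1+|x|)^{-4}$, $\varphi(x)>0$ for large $|x|$, and
$$\int_{\mathbb R}\varphi=1,\qquad\int_x^\infty\varphi>0\ \ \forall x\in\mathbb R,\qquad\int_{\mathbb R}|x|\varphi(x)\,dx\le2\kappa+\eta.$$

*Proof.* See Appendix A. ∎

Statement 1 is the radial form of Turán's problem for the disk [11]. Statement 2 is the Beurling–Selberg minorant problem for $1/|x|$ in the plane, which is covered by [12, Theorem 3]. We give a direct derivation because we need the additional properties in statement 3.

## III. Problem statement

Symbol $j$ is received as $\sqrt{\mathrm{SNR}}\,e^{2\pi ij/M}+N$, where $N$ is circular complex Gaussian with $\mathbb E|N|^2=1$. The receiver outputs the nearest symbol. Let $\mathbf T_M$ be the resulting transition matrix at $\mathrm{SNR}=\rho M^2$. As in [1],
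$$p_e^*(\mathbf T_M)\triangleq1-\max\{\gamma(\mathbf P\mathbf T_M):\ \mathbf P\text{ is stochastic and }\mathbf P\mathbf T_M\text{ is }(\epsilon,\delta)\text{-DP}\}.$$
We study the *loss*
$$\Lambda(\epsilon,\delta,\rho)\triangleq\lim_{M\to\infty}\big[p_e^*(\mathbf T_M)-p_e^*\big].$$

Measured in symbol spacings, the phase error tends to a Gaussian variable with variance
$$\sigma^2\triangleq\frac1{8\pi^2\rho}.$$
Let $t$ be the distribution of a $\mathcal N(0,\sigma^2)$ variable rounded to the nearest integer. Call $F$ *realizable* if $F=A*t$ for a symmetric probability distribution $A$ on $\mathbb Z$. For a summable sequence $F$, put
$$u_F(l)\triangleq F(l-1)-kF(l),\qquad D(F)\triangleq\sum_l(u_F(l))^+.$$

**Lemma 2.** The limit $\Lambda$ exists, and
$$\Lambda=p-\max\{F(0):\ F\text{ is realizable and }D(F)\le\delta\}.$$

*Proof.* See Appendix B. ∎

Every symmetric distribution satisfies $\sum_{l\ge1}F(l)=(1-F(0))/2$, and therefore
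$$F(0)=\alpha+\frac2{k+1}\sum_{l\ge1}u_F(l).\tag{1}$$
It follows that $\Lambda=0$ if and only if some realizable $F$ satisfies
$$F(0)=p,\qquad u_F(l)\ge0\quad\forall l\ge1.\tag{2}$$
Indeed, $F(0)=p$ is equivalent to $\sum_{l\ge1}u_F(l)=\delta$, and then $D(F)\le\delta$ forbids a negative term in this sum. Conversely, (2) makes $F$ nonincreasing in $|l|$. Hence $u_F(l)\le0$ for $l\le0$, and $D(F)=\delta$. We call a realizable $F$ satisfying (2) *lossless*. This condition is the translation-invariant counterpart of the active constraints in [1].

We also use two properties of $G$. We have $u_G(l)=0$ for $l\ge1$ and $u_G(l)=-\alpha(k-q)q^{|l|}$ for $l\le0$. Thus, for summable $h$,
$$u_{G*h}(l)=-\alpha(k-q)\sum_{s\ge l}h(s)q^{s-l}.\tag{3}$$
Moreover, $|G(l-s)/G(l)-1|\le k^{|s|}-1$, so that
$$G*w\ge\Big(\sum_sw(s)-\omega(w)\Big)G,\qquad\omega(w)\triangleq\sum_s|w(s)|\,(k^{|s|}-1).\tag{4}$$

## IV. The SNR threshold

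The converse proofs rely on the fact that realizable distributions are nearly band-limited. Given $\eta\in(0,1)$, fix a real even Schwartz function $\chi$ whose transform $\int\chi(x)e^{-ix\theta}dx$ equals 1 on $[-1,1]$ and vanishes outside $[-1-\eta,1+\eta]$. For $0<\Omega<\pi/(1+\eta)$, put $\chi_\Omega(s)\triangleq\Omega\chi(\Omega s)$. By Poisson summation, $\hat\chi_\Omega=1$ on $[-\Omega,\Omega]$ and $\hat\chi_\Omega(\pi)=0$.

**Lemma 3.** If $F$ is realizable and $\sigma\Omega\ge L\to\infty$, then for $r=1,2$,
$$\|\nabla^r(F-F*\chi_\Omega)\|_\infty\le\|F\|_\infty\,\Omega^re^{-(1-o(1))L^2/2}.$$

*Proof.* See Appendix C. ∎

The constructions rely on a matching bound for inverting the channel.

**Lemma 4.** Let $\sigma\le\bar\sigma$, where $\bar\sigma\to\infty$. Eventually, the following statements hold.

1. There is a real symmetric sequence $v$ with $v*t=\mathbb 1_0$ and
$$|v(s)|\le Ce^{\pi^2\bar\sigma^2/2}e^{-c|s|/\bar\sigma^2}.$$
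2. Suppose that $\Omega\to0$ and $L\triangleq\bar\sigma\Omega\to\infty$. For a fixed even $\varphi\in L^2(\mathbb R)$ of type 1, define
$$R\triangleq L\bar\sigma,\qquad E(s)\triangleq e^{-s^2/(2R^2)},\qquad h_\varphi(s)\triangleq\Omega\varphi(\Omega s)E(s).$$
Then $w=h_\varphi*v$ satisfies
$$\sum_s|w(s)||s|^j\le\bar\sigma^je^{(1+o(1))L^2/2},\qquad j=1,2.\tag{5}$$
If in addition $\epsilon\bar\sigma^2\to0$, then, uniformly in $s$,
$$\omega(w)\le\epsilon\bar\sigma e^{(1+o(1))L^2/2},\qquad|w(s)|\le\Omega e^{(1+o(1))L^2/2}q^{|s|}.\tag{6}$$

*Proof.* See Appendix D. ∎

In the variable $x=\Omega s$, the envelope $E$ equals $e^{-x^2/(2L^4)}$, which tends to 1. Hence $\sum_sh_\varphi(s)\to\int\varphi$ whenever $\varphi(x)=O(|x|^{-4})$.

**Theorem 1.** Consider a sequence of parameters $(\epsilon,\delta,\rho)$ with $\epsilon\to0$, and define $\rho^*=1/(8\pi^2\sigma_*^2)$ in the following three cases.

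1. If $\limsup\delta/\epsilon^2<1/4$, let $\sigma_*^2=\frac2{\pi^2}\ln\frac1\epsilon$.
2. If $\delta/\epsilon^2\to\infty$ and $\delta/\epsilon\to0$, let $\sigma_*^2=\frac\delta{4\epsilon^2}\ln\frac\epsilon\delta$.
3. If $\delta/\epsilon\to\infty$ and $\delta\to0$, let $\sigma_*^2=\min\big\{\frac1{2\epsilon},\frac1{2\pi\delta^2}\big\}$.

In each case, $\liminf\rho/\rho^*>1$ implies that $\Lambda=0$ eventually, and $\limsup\rho/\rho^*<1$ implies that $\Lambda>0$ eventually.

In case 1, when $\liminf\rho/\rho^*>1$, we eventually have the exact equality $p_e^*(\mathbf T_M)=p_e^*$ for all $M\ge M_0(\epsilon,\delta,\rho)$.

*Proof.* Throughout, $\eta>0$ is fixed and sufficiently small. In each converse we suppose, after passing to a subsequence, that a lossless $F$ exists. We then write $u=u_F$ and $d=\nabla F$, and have $\|F\|_\infty=p$ and
$$d(l)=u(l)+(k-1)F(l),\qquad d(1-l)=-d(l),\qquad\sum_{l\ge1}|u(l)|=\delta.\tag{7}$$

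**Achievability in case 1.** This step only needs $\delta=O(\epsilon^2)$. Apply Lemma 4 with $\bar\sigma^2=(1-\eta)\frac2{\pi^2}\ln\frac1\epsilon$, and let $\|f\|\triangleq\sum_s|f(s)|k^{|s|}$. Then
$$\omega(v)\le C\bar\sigma^4\epsilon^\eta=o(1),\qquad\delta\|v\|\le C\bar\sigma^2\epsilon^{1+\eta}=o(\alpha).$$
Hence, eventually,
$$(1-\delta)\alpha(1-\omega(v))-\delta\|v\|>0.\tag{8}$$

Fix such parameters. By Appendix B, $\mathbf T_M$ is the circulant matrix obtained by reducing a distribution $t_M$ modulo $M$, where $\|t_M-t\|\to0$. The norm $\|\cdot\|$ defines a Banach algebra under convolution. So for large $M$, $t_M$ has an inverse $v_M$ with $\|v_M-v\|\to0$ and $\sum_sv_M(s)=1$. Its reduction modulo $M$ gives $\mathbf T_M^{-1}$. Since $d_M$ is 1-Lipschitz, the argument for (4) yields
$$[\mathbf P^*\mathbf T_M^{-1}]_{i,j}\ge q^{d_M(i,j)}\big[(1-\delta)\alpha_M(1-\omega(v_M))-\delta\|v_M\|\big].$$
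By (8), this is positive for large $M$. The sender $\mathbf P^*\mathbf T_M^{-1}$ is therefore stochastic, and it attains $p_e^*$.

**Converse in case 1.** We may assume that $\sigma^2\ge(1+\eta)^5\sigma_*^2$. Take
$$\Omega=\frac\pi{(1+\eta)^2},\qquad L^2=2(1+\eta)\ln\frac1\epsilon.$$
Lemma 3 gives $\|d-d*\chi_\Omega\|_\infty=o(\epsilon^2)$. By (7), $\|d\|_\infty=O(\epsilon^2)$, so $F(l)\sim\epsilon/2$ for each fixed $l$. Along a subsequence, $2d/\epsilon^2$ converges pointwise and boundedly to a sequence $g$ with $g(1-l)=-g(l)$ and
$$g(l)=1+y(l)\quad(l\ge1),\qquad y\ge0,\qquad\sum_{l\ge1}y(l)\le2\limsup\frac\delta{\epsilon^2}<\frac12.$$
Since $\Omega$ is fixed, $g=g*\chi_\Omega$. The sequence $\nabla g$ is summable, so its transform must vanish at $\pi$. However,
$$\sum_l(-1)^l\nabla g(l)=2-4\sum_{l\ge1}(-1)^ly(l)>0,$$
which is a contradiction.

**Achievability in case 2.** We smooth the peak of $G$ and then spend $\delta$ on a smooth bump that restores (2). Define
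$$H(x)\triangleq\Big(\frac{4J_1(x/2)}x\Big)^2+a\varphi_0(x),\qquad B(x)\triangleq\int_{|x|}^\infty yH(y)\,dy.$$
The first term of $H$ contributes 8 to $B(0)$. Choose $a>0$ so that $B(0)=8(1+\eta)$. Then $H(0)>1$ and $H(x)\ge c(1+|x|)^{-4}$. The function $B(x)=B(0)-\int_0^xyH(y)\,dy$ is even and positive, has type 1, and is $O(1/|x|)$.

Apply Lemma 4 with
$$\Omega^2=\frac{8(1+\eta)^2\epsilon^2}\delta,\qquad L^2=2(1-\eta)\ln\frac\epsilon\delta,\qquad\bar\sigma^2=\frac{L^2}{\Omega^2}=\frac{1-\eta}{(1+\eta)^2}\sigma_*^2.$$
Here $\Omega\to0$ and
$$\epsilon\bar\sigma^2\le\epsilon R^2=(\delta/\epsilon)^{1-o(1)}\to0.\tag{9}$$
Put $Z=\sum_sh_{\varphi_0}(s)$, so that $Z\to1$. Let $h=h_{\varphi_0}/Z$ and $b(s)=B(\Omega s)E(s)$, and set
$$F\triangleq\frac{G*h+\beta b}{1+\beta\sum_sb(s)},\qquad\beta\triangleq\frac{p-(G*h)(0)}{B(0)-p\sum_sb(s)}.$$
This choice gives $F(0)=p$. We have $p\sum_sb(s)=O(\epsilon R)=o(1)$ and $\alpha-(G*h)(0)=O(\epsilon^2/\Omega)=o(\delta)$. Therefore
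$$\beta\sim\frac\delta{8(1+\eta)},\qquad\beta\Omega^2\sim(1+\eta)\epsilon^2.$$

The numerator of $F$ equals $[G*(h*v)+\beta\,b*v]*t$, and $b=h_B/\Omega$. By (6) and (9),
$$\omega(h*v)\le(\delta/\epsilon)^{\eta-o(1)},\qquad\beta|(b*v)(s)|\le\epsilon(\delta/\epsilon)^{\eta-o(1)}q^{|s|}.$$
Since $h*v$ sums to one, (4) shows that the bracket is nonnegative. Hence $F$ is realizable.

It remains to check that $u_F(l)\ge0$ for $l\ge1$. By (9), $E(l-1)\ge kE(l)$. Writing $H_l$ for the minimum of $H$ on $[\Omega(l-1),\Omega l]$, we get
$$u_b(l)\ge E(l)\big[B(\Omega(l-1))-B(\Omega l)\big]\ge E(l)\,\Omega^2\big(l-\tfrac12\big)H_l.$$
By (3), $u_{G*h}(l)\ge-\alpha(k-q)E(l)S_l$, where
$$S_l\triangleq\frac\Omega Z\sum_{s\ge l}\varphi_0(\Omega s)\le\min\big\{\tfrac12+o(1),\ C(1+\Omega l)^{-3}\big\}.$$
It therefore suffices to show that
$$(1+\eta+o(1))\big(l-\tfrac12\big)H_l\ge S_l.\tag{10}$$
Choose $x_0>0$ such that $H\ge1$ on $[0,x_0]$. If $\Omega l\le x_0$, the left side of (10) is at least $(1+\eta+o(1))/2$. Otherwise, it is at least $c\,\Omega^{-1}(1+\Omega l)^{-3}$. Thus, eventually, (10) holds for all $l\ge1$, and $F$ is lossless.

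**Converse in case 2.** We may assume that $\sigma^2\ge(1+\eta)^4\sigma_*^2$. Take
$$\Omega^2=\frac{8\epsilon^2}{(1+\eta)^3\delta},\qquad L^2=2(1+\eta)\ln\frac\epsilon\delta.$$
Then $\Omega\to0$, $\sigma\Omega\ge L$ and $p\sim\epsilon/2$. Lemma 3 gives
$$\|d-d*\chi_\Omega\|_\infty=o(\delta\Omega),\qquad\|\nabla(d-d*\chi_\Omega)\|_\infty=o(\delta\Omega^2).\tag{11}$$
Put $x_l=\Omega(l-\frac12)$ and
$$g_\epsilon(x)\triangleq\frac1\delta\sum_sd(s)\chi(x-x_s),$$
so that $(d*\chi_\Omega)(l)=\delta\Omega g_\epsilon(x_l)$. The function $g_\epsilon$ is odd and has type $1+\eta$. By (7), it is bounded on $\mathbb R$ by $C+C\epsilon^2/(\delta\Omega)=O(1)$. Hence $|g_\epsilon(z)|\le Ce^{(1+\eta)|\operatorname{Im}z|}$. A subsequence thus converges locally uniformly in $\mathbb C$ to an odd function $g$ of type $1+\eta$.

By (7) and (11), uniformly in $l\ge1$,
$$g_\epsilon(x_l)=\frac{u(l)}{\delta\Omega}+o(1).$$
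So $g\ge0$ on $(0,\infty)$, and Riemann sums over bounded intervals give $\int_0^\infty g\le1$. Lemma 1 yields $g'(0)\le(1+\eta)^2/8$. The second bound in (11) now gives
$$2d(1)=d(1)-d(0)=\delta\Omega^2\big(g'(0)+o(1)\big)\le\frac{1+o(1)}{1+\eta}\,\epsilon^2.$$
But $u(1)\ge0$ implies $2d(1)\ge2(1-q)p\sim\epsilon^2$, a contradiction.

This argument uses only $F(0)\sim\epsilon/2$, $u(l)\ge0$ for $l\ge1$, and $\sum_{l\ge1}u(l)\le\delta$. It therefore also excludes a lossless distribution for any smaller value of $\delta$, at the same $\epsilon$ and $\sigma$.

**Converse in case 3.** This step holds for all $\epsilon>0$ and all $\delta$. The $\mathcal N(0,\sigma^2)$ density $n$ satisfies
$$n(x+1)+n(x-1)=2e^{-1/(2\sigma^2)}\cosh(x/\sigma^2)\,n(x).\tag{12}$$
Hence every realizable $F$ has $F(1)\ge e^{-1/(2\sigma^2)}F(0)$. A lossless $F$ has $F(1)\le qF(0)$, so $\sigma^2\le1/(2\epsilon)$. Moreover,
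$$\delta\le p=F(0)\le t(0)\le\frac1{\sigma\sqrt{2\pi}},$$
which gives the other half of the claim. The inequality $p\le t(0)$ is the limiting form of the bound $l(\mathbf T)$ in [1].

**Achievability in case 3.** We may assume that $\sigma^2\le\sigma_*^2/(1+\eta)$. Then $t(0)\ge(\sqrt{1+\eta}+o(1))\delta>p$, whereas $(G*t)(0)\le\alpha<p$. So there is a $\beta\in(0,1)$ for which the realizable distribution
$$F=\beta t+(1-\beta)\,G*t$$
has $F(0)=p$. It satisfies $\beta t(0)\ge p-\alpha\sim\delta$.

The sequence $t$ is log-concave, since it samples the convolution of a Gaussian density and a uniform density. Together with (12), this gives, for $l\ge1$,
$$\frac{t(l)}{t(l-1)}\le\frac{t(1)}{t(0)}\le\frac{1+e^{-1/\sigma^2}}2\le1-(1+\eta+o(1))\epsilon.$$
Log-concavity also gives $t(l+j)t(0)\le t(l)t(j)$ for $j\ge0$, so $\sum_{s\ge l}t(s)\le t(l)/t(0)$. By (3), uniformly in $l\ge1$,
$$u_F(l)\ge\frac{t(l)}{t(0)}\big[(\eta+o(1))\epsilon\delta-(1+o(1))\epsilon^2\big].$$
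This is eventually positive, so $F$ is lossless. ∎

**Corollary 1.1.** Let $\epsilon,\delta\to0$ at arbitrary rates, and put
$$\delta'\triangleq\delta+\epsilon^2,\qquad\rho_0\triangleq\frac{\epsilon^2}{\delta'\ln(2+\epsilon/\delta')}+\epsilon+\delta^2.$$
If $\rho/\rho_0\to\infty$, then $\Lambda=0$ eventually. If $\rho/\rho_0\to0$, then $\Lambda>0$ eventually.

*Proof.* In the three cases of Theorem 1, $\rho_0$ has the order of $\rho^*$. By passing to subsequences, it remains to treat two windows.

Suppose that $\delta=\Theta(\epsilon^2)$, so that $\rho_0=\Theta(1/\ln(1/\epsilon))$. Achievability was proved in case 1. For the converse, we have $\sigma^2/\ln(1/\epsilon)\to\infty$. Apply the last paragraph of the converse in case 2 to some $\bar\delta\ge\delta$ with $\bar\delta/\epsilon^2\to\infty$ sufficiently slowly.

Suppose that $\delta=\Theta(\epsilon)$, so that $\rho_0=\Theta(\epsilon)$. The converse was proved in case 3. For achievability, we have $\epsilon\sigma^2\to0$. Theorem 1 then supplies lossless distributions at $\delta_2=\epsilon^{3/4}$ and at some $\delta_1$ with $\delta_1/\epsilon\to0$ sufficiently slowly. Since $p$ is affine in $\delta$, a mixture of the two satisfies (2). ∎

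**Remark.** Near the threshold of case 2, a mechanism other than $\mathbf P^*$ is necessary. Suppose that $\mathbf P^*=\mathbf P\mathbf T_M$ has a stochastic solution for infinitely many $M$. The averaging in Appendix B then shows that $(1-\delta)G+\delta\mathbb 1_0$ is realizable. Evaluating transforms at $\pi$ and using (16) below gives
$$\alpha^2\le\hat t(\pi)\le\tfrac4\pi e^{-\pi^2\sigma^2/2}.$$
Hence $\rho\ge(1-o(1))/(32\ln(1/\epsilon))$, whatever the value of $\delta$. In case 2, this exceeds $\rho^*$ by an unbounded factor.

## V. The loss below the threshold

We now take $\delta=0$ and consider channel noise that is well above the threshold, but still narrower than the privacy noise. In this range $t(0)>\alpha$, so the lower bound in [1, Proposition 1] reduces to $\Lambda\ge0$. The baseline sender in [1] ignores the channel and uses $\mathbf P^*$. Its limiting loss is
$$\alpha-(G*t)(0)=\alpha\sum_st(s)(1-q^{|s|})\sim\frac{\epsilon^2\sigma}{\sqrt{2\pi}}.$$
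The following theorem determines how much any sender can improve on this baseline.

**Theorem 2.** Let $\delta=0$ and $\epsilon\to0$. Suppose that $\sigma^2/\ln(1/\epsilon)\to\infty$ and $\epsilon\sigma\to0$. Then
$$\Lambda\sim\frac{\kappa\,\epsilon^2\sigma}{\sqrt{2\ln\frac1{\epsilon\sigma}}}.$$

*Proof.* Fix a small $\eta>0$. We take $L^2=2(1\pm\eta)\ln\frac1{\epsilon\sigma}$ and $\Omega=L/\sigma$, with the plus sign in the converse and the minus sign in the construction. In both cases, $L\to\infty$, $\Omega\to0$ and $\epsilon/\Omega\to0$.

**Converse.** Let $F$ attain the maximum in Lemma 2, and write $u=u_F$ and $d=\nabla F$. Since $u\le0$ and $F$ is symmetric, $F(l+s)\ge q^{|s|}F(l)$ for all $l,s$. Summing over $s$ gives $\|F\|_\infty\le\alpha$, and hence $\|d\|_\infty\le(k-1)\alpha$. By (1),
$$\sum_{l\ge1}|u(l)|=\frac{k+1}2\,\Lambda.\tag{13}$$

Suppose that $\Omega\Lambda/\epsilon^2\to\lambda<\infty$ along a subsequence. Then $F(0)\sim\alpha$. Consequently $F(l)\sim\alpha$ uniformly for $|l|\le X/\Omega$, for every fixed $X$. Lemma 3 gives
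$$\|d-d*\chi_\Omega\|_\infty\le\alpha\Omega(\epsilon\sigma)^{1+\eta-o(1)}=o(\epsilon^2).$$
With $x_l=\Omega(l-\frac12)$, define
$$g_\epsilon(x)\triangleq\frac\Omega{(k-1)\alpha}\sum_sd(s)\chi(x-x_s).$$
These functions are odd, have type $1+\eta$, and are uniformly bounded on $\mathbb R$. As before, a subsequence converges locally uniformly to an odd $g$ of type $1+\eta$. Uniformly for $1\le l\le X/\Omega$,
$$g_\epsilon(x_l)=\frac{d(l)}{(k-1)\alpha}+o(1)=1-\frac{|u(l)|}{(k-1)\alpha}+o(1).$$
Hence $g\le1$ on $(0,\infty)$. Riemann sums and (13) give $\int_0^X(1-g)\le2\lambda$ for every $X$. By Lemma 1, $\lambda\ge\kappa/(1+\eta)$. Therefore
$$\Lambda\ge\Big(\frac\kappa{1+\eta}-o(1)\Big)\frac{\epsilon^2}\Omega.$$

**Achievability.** Take $\varphi$ from statement 3 of Lemma 1. Apply Lemma 4 with $\bar\sigma=\sigma$, and let $h$ be $h_\varphi$ normalized to sum to one. We first show that
$$W(l)\triangleq\sum_{s\ge l}h(s)q^{s-l}\ge0\qquad\forall l\in\mathbb Z.$$
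Fix $X$ such that $\varphi(x)>0$ for $|x|\ge X$. For $\Omega l\ge X$, every term of the sum is positive. For $|\Omega l|\le X+1$, we have $W(l)=\int_{\Omega l}^\infty\varphi+o(1)$ uniformly, and the integral is bounded away from zero. For the remaining $l$, use $W(l)=h(l)+qW(l+1)$ and downward induction. By (3), we conclude that $D(G*h)=0$.

Next, dominated convergence gives
$$\alpha-(G*h)(0)=\alpha\sum_sh(s)(1-q^{|s|})\le\frac{\alpha\epsilon}\Omega\big(2\kappa+\eta+o(1)\big).\tag{14}$$

Let $w=h*v$, which sums to one. The sequence $G*w$ may be negative far from the origin, so we correct it. Put $w'(s)=|w(s)|$ for $|s|>1/\epsilon$ and $w'(s)=0$ otherwise. By (5),
$$m\triangleq\sum_sw'(s)\le\epsilon^2\sum_s|w(s)|s^2\le(\epsilon\sigma)^{1+\eta-o(1)}=o(\epsilon/\Omega).$$
Let $w_0$ be the restriction of $w$ to $|s|\le1/\epsilon$. Then $w+w'\ge w_0$ and $\sum_sw_0(s)\ge1-m$. Again by (5),
$$\omega(w_0)\le2\epsilon\sum_s|w(s)||s|\le(\epsilon\sigma)^{\eta-o(1)}\to0.$$
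By (4), $A=G*(w+w')/(1+m)$ is a symmetric probability distribution. The distribution
$$F=A*t=\frac{G*h+G*w'*t}{1+m}$$
has $D(F)=0$ by (3), and $F(0)\ge(G*h)(0)/(1+m)$. Thus (14) gives
$$\Lambda\le\big(\kappa+\tfrac\eta2+o(1)\big)\frac{\epsilon^2}\Omega.$$
Letting $\eta\to0$ in the two bounds completes the proof. ∎

## VI. Conclusion

We determined the SNR at which uncoded PSK with nearest-neighbor detection becomes lossless for private counting, in the limit of a large alphabet followed by high privacy. Under pure DP, the required SNR is $M^2/(16\ln(1/\epsilon))$ to leading order. A positive $\delta$ permits smoother optimal noise and can lower the requirement to $\epsilon M^2/(4\pi^2)$. We also found the pure-DP loss, with its leading constant, for $\epsilon^2\ll\rho\ll1/\ln(1/\epsilon)$.

In cases 2 and 3 of Theorem 1, the excess error tends to zero as $M\to\infty$, and we do not claim exact equality at finite $M$. The constants in the two windows of Corollary 1.1 remain open.

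## Appendix A: Proof of Lemma 1

We use the quadrature formula of Frappier and Olivier [13], under the integrability condition of Grozev and Rahman [14]. Let $\nu\in\{0,1\}$, and let $j_{\nu,n}$ be the positive zeros of $J_\nu$. If $f$ is even, has type 2, and $x^{2\nu+1}f\in L^1(0,\infty)$, then
$$\int_0^\infty x^{2\nu+1}f(x)\,dx=\sum_{n\ge1}\frac{2j_{\nu,n}^{2\nu}}{J_\nu'(j_{\nu,n})^2}\,f(j_{\nu,n}).\tag{15}$$
We also use the standard integrals [15]
$$\int_0^\infty\frac{J_1(x)^2}x\,dx=\frac12,\qquad\int_0^\infty\frac{xJ_0(x)^2}{x^2+y^2}\,dx=I_0(y)K_0(y)\quad(y>0).$$
In statements 1 and 2, we may rescale to $\tau=2$ and assume that the integral in question is finite.

**Proof of statement 1.** Apply (15) with $\nu=1$ to
$$f(x)=\frac1{x^2}\Big[\frac{g(x)}x-g'(0)\Big(\frac{2J_1(x)}x\Big)^2\Big].$$
This function is even and entire, and it is nonnegative at the nodes. Hence $\int_0^\infty g-2g'(0)\ge0$.

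**Proof of statement 2.** For $a\in[0,1]$, let
$$\Phi_a(z)=J_0(z)^2\Big(\frac{\sin az}{az}\Big)^4,$$
where the last factor is 1 when $a=0$. This function has type $2+4a$ and no zeros in the strip $|\operatorname{Re}z|\le1$. Its reciprocal decays exponentially in that strip. For $\operatorname{Re}z\ne0$, define
$$Y_a(z)=\frac1\pi\int_{\mathbb R}\frac{dy}{\Phi_a(iy)(z-iy)},\qquad g_a(z)=\operatorname{sgn}(\operatorname{Re}z)-\Phi_a(z)Y_a(z).$$
Move the contour from the imaginary axis to the line with real part $-1$. This shows that $Y_a$ is bounded in the right half-plane. By the residue theorem, its continuation across the axis is $Y_a+2/\Phi_a$. Hence $g_a$ extends to an odd entire function of type $2+4a$.

For $x>0$,
$$1-g_a(x)=\frac{\Phi_a(x)}\pi\int_{\mathbb R}\frac{x\,dy}{(x^2+y^2)\Phi_a(iy)}.$$
We have $0\le\Phi_a(x)\le J_0(x)^2\le1$ and $\Phi_a(iy)\ge I_0(y)^2\ge1$. Thus
$$0\le1-g_a\le1-g_0\le1\quad\text{on }(0,\infty),$$
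and Tonelli's theorem gives $\int_0^\infty(1-g_0)=\kappa$.

Now apply (15) with $\nu=0$ to $(g_0(x)-g(x))/x$. Since $g_0=1$ at the nodes, we get $\int_0^\infty(g_0-g)\ge0$. This is the claim.

**Proof of statement 3.** For $a>0$, let
$$\tilde\varphi(x)=\frac12\frac d{dx}\,g_a\Big(\frac x{2+4a}\Big).$$
This function is even, has type 1, and integrates to one. It is $O(|x|^{-5})$, because $\Phi_a$ and $\Phi_a'$ are $O(|x|^{-5})$ while $Y_a$ and $Y_a'$ are bounded on $[1,\infty)$. Its tail integral is $\frac12[1-g_a(x/(2+4a))]$, which is nonnegative for all real $x$. Integration by parts gives $\int|x|\tilde\varphi\le(2+4a)\kappa$. For sufficiently small $a$, the function $\varphi=(1-a)\tilde\varphi+a\varphi_0$ has all the required properties. ∎

## Appendix B: Proof of Lemma 2

Here $\epsilon,\delta,\rho$ are fixed and $M\to\infty$. Let $\Theta\in(-\pi,\pi]$ be the argument of $M\sqrt\rho+N$. Let $t_M$ be the distribution of $M\Theta/(2\pi)$ rounded to the nearest integer. It is symmetric, and its reduction modulo $M$ generates the circulant matrix $\mathbf T_M$.

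We have $M\Theta/(2\pi)\to\operatorname{Im}N/(2\pi\sqrt\rho)$ almost surely, and the limit is $\mathcal N(0,\sigma^2)$. For $0\le\theta\le\pi$, the event $|\Theta|>\theta$ requires $|N|\ge M\sqrt\rho\,\theta/\pi$. Hence
$$\Pr\{|M\Theta/(2\pi)|>x\}\le e^{-4\rho x^2}.$$
By dominated convergence, $\sum_s|t_M(s)-t(s)|k^{|s|}\to0$.

Let $V$ be the supremum of $F(0)$ over realizable $F$ with $D(F)\le\delta$.

**No sender exceeds $V$ in the limit.** Let $\mathbf Q=\mathbf P\mathbf T_M$ be $(\epsilon,\delta)$-DP. With indices modulo $M$, put
$$A_M(l)=\frac1{2M}\sum_i(P_{i,i+l}+P_{i,i-l}),\qquad F_M(l)=\frac1{2M}\sum_i(Q_{i,i+l}+Q_{i,i-l}).$$
Then $F_M=A_M*t_M$ as periodic sequences, and $F_M(0)\ge\gamma(\mathbf Q)$. Shifting the summation index gives
$$u_{F_M}(l)=\frac1{2M}\sum_i\big[(Q_{i+1,i+l}-kQ_{i,i+l})+(Q_{i-1,i-l}-kQ_{i,i-l})\big].$$
All but one of the $M$ cyclically adjacent pairs of rows obey the privacy constraint. So the sum of $(u_{F_M})^+$ over one period is at most $\delta+1/M$.

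Every subsequence has a further subsequence along which $A_M$ converges pointwise to a symmetric $A\ge0$ of mass $\mu\le1$. Then $F_M\to A*t$ pointwise, and Fatou's lemma gives $D(A*t)\le\delta$. Adding $(1-\mu)G$ to $A$ restores unit mass. By (3), this does not increase $D$, and it does not decrease the value at zero. Hence $\limsup(1-p_e^*(\mathbf T_M))\le V$. The same compactness argument shows that $V$ is attained.

**The value $V$ is achieved in the limit.** Let $F=A*t$ attain $V$. Put $F'=A*t_M$ and $f=|F'-F|$, so that $\sum_lf(l)\to0$ and
$$u_{F'}(l)\le u_F(l)+f(l-1)+kf(l).$$
Let $G'(s)=q^{|s|/2}$ and $F''=f*G'*t_M$. Then
$$u_{F''}\le-(k-\sqrt k)F'',\qquad F''(l)\ge c\,[f(l-1)+kf(l)],$$
with $c$ independent of $M$. For a sufficiently large constant $C$, it follows that $D(F'+CF'')\le\delta$.

The mass of $F'+CF''$ is at least one and tends to one. Normalize it and reduce it modulo $M$. Neither operation increases $D$, and symmetry gives the privacy constraint in both directions. The result is a circulant $(\epsilon,\delta)$-DP matrix of the form $\mathbf P\mathbf T_M$, whose diagonal entries are at least $V-o(1)$. ∎

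## Appendix C: Proof of Lemma 3

By Poisson summation,
$$\hat t(z)=\sum_{n\in\mathbb Z}U(z+2\pi n),\qquad U(z)\triangleq\frac{2\sin(z/2)}z\,e^{-\sigma^2z^2/2}.$$
Let $f=\nabla^r(t-t*\chi_\Omega)$. Its transform $(e^{-i\theta}-1)^r\,\hat t(\theta)(1-\hat\chi_\Omega(\theta))$ is smooth and periodic, and it vanishes for $|\theta|\le\Omega$.

Eventually $\sigma\ge1$ and $1/\Omega\le\sigma$. For $\Omega\le|\theta|\le\pi$ and $j\in\{0,2\}$, the product rule then gives
$$|\hat f^{(j)}(\theta)|\le C\sigma^j|\theta|^r(\sigma\theta)^2e^{-\sigma^2\theta^2/2}.$$
Fourier inversion, with two integrations by parts, yields
$$|f(s)|\le\frac{C\sigma^{-r-1}}{1+s^2/\sigma^2}\int_L^\infty x^{r+2}e^{-x^2/2}\,dx\le\frac{\Omega^re^{-(1-o(1))L^2/2}}{\sigma(1+s^2/\sigma^2)}.$$
Write $F=A*t$. Since $A\ge0$ and $t(s)\ge c/\sigma$ for $|s|\le\sigma$, every interval of length $\sigma$ has $A$-mass at most $C\sigma\|F\|_\infty$. Summing over such intervals bounds $|A*f|$ as claimed. ∎

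## Appendix D: Proof of Lemma 4

Write $z=\theta+iy$. We first show that $|\hat t(z)|\ge ce^{-\bar\sigma^2\theta^2/2}$ on
$$\mathcal R=\{|\theta|\le\pi,\ |y|\le c/\bar\sigma^2\}\cup\{|\theta|\le\pi/2,\ |y|\le1/\bar\sigma\}.$$
By symmetry, assume that $\theta\ge0$. Let $\sigma_0$ be a large absolute constant, and let $U$ be as in Appendix C.

**Case $\sigma\ge\sigma_0$.** On $\mathcal R$, we have $|U(z)|\ge ce^{-\sigma^2\theta^2/2}$ and
$$\frac{U(z+2\pi n)}{U(z)}=\frac{(-1)^nz}{z+2\pi n}\,e^{-2\pi\sigma^2n(z+\pi n)}.$$
If $\theta\le\pi/2$, the ratios with $n\ne0$ have total modulus at most $1/2$. If $\theta>\pi/2$, the same holds for the ratios with $n\notin\{0,-1\}$. The remaining ratio is $\frac z{2\pi-z}e^{-2\pi\sigma^2(\pi-z)}$, and it has positive real part because $\sigma^2|y|\le c$ with $c$ small. In both situations, $\operatorname{Re}(\hat t/U)\ge1/2$.

**Case $\sigma<\sigma_0$.** Put $\psi(x)=e^{-\sigma^2x^2/2}/x$. For $0<\theta\le\pi$,
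$$\hat t(\theta)=2\sin\frac\theta2\,\sum_{n\ge0}(-1)^n\big[\psi(\theta+2\pi n)+\psi(2\pi-\theta+2\pi n)\big].\tag{16}$$
The function $\psi$ decreases, and $\psi(\theta+2\pi)\le\psi(\theta)/3$. Hence $\hat t(\theta)\ge\frac4{3\pi}e^{-\pi^2\sigma_0^2/2}$. The derivative $\hat t'$ is bounded on $|y|\le1$, uniformly in $\sigma<\sigma_0$. So $|\hat t|\ge c$ on $\mathcal R$ once $\bar\sigma$ is large.

**Proof of statement 1.** Define $v$ by $\hat v=1/\hat t$, and move the inversion contour to $y=\pm c/\bar\sigma^2$, according to the sign of $s$.

**Proof of statement 2.** By the Paley–Wiener theorem, $\varphi$ is the Fourier transform of an integrable function supported on $[-1,1]$. For $|\theta|\le\pi$ and $|y|\le1/R$, Poisson summation gives
$$|\hat h_\varphi(z)|\le C\Omega R\,e^{-R^2((|\theta|-\Omega)^+)^2/2}.$$
Note that $\Omega R=L^2$ and $c/\bar\sigma^2\le1/R\le1/\bar\sigma$. On the part of $\mathcal R$ with $|y|\le1/R$, put $\xi=\bar\sigma(|\theta|-\Omega)^+$. Then
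$$|\hat w(z)|\le CL^2\exp\Big(\frac{(L+\xi)^2-L^2\xi^2}2\Big).$$
For large $L$, the exponent is at most $L^2/2+1-\xi^2$. For $\pi/2\le|\theta|\le\pi$, it is also at most $(\pi^2-L^2)\bar\sigma^2/2$.

For $s\ge0$, move the inversion contour to height $1/R$ over $|\theta|\le\pi/2$, and to height $c/\bar\sigma^2$ elsewhere. Join the pieces by vertical segments at $\theta=\pm\pi/2$. Using the symmetry of $w$ for $s<0$, we obtain
$$|w(s)|\le CL^2\Omega\,e^{L^2/2}e^{-|s|/R}+e^{-\bar\sigma^2}e^{-c|s|/\bar\sigma^2}.$$
Summation gives (5), since $\Omega R^{j+1}=L^{j+2}\bar\sigma^j$. If $\epsilon\bar\sigma^2\to0$, both decay rates eventually exceed $2\epsilon$. Then (6) follows from $k^{|s|}-1\le\epsilon|s|k^{|s|}$ and $e^{-\bar\sigma^2}\le\Omega$. ∎
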